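# Estimating the Low-Rank Halo MNL via Two Norm Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Halo MNL describes choice among $m$ products by a diagonal matrix plus a matrix of rank $r$. The main theorem of Ko and Li (2023) asserts that, given $\Omega(rm\log m)$ transactions, its regularized likelihood probably has a local maximum with squared Frobenius error $o(m^2)$. We give a deterministic proof consisting of two elementary norm bounds and the triangle inequality. It uses no Hessian and no concentration inequality, and covers every sample size, assortment sequence and stationary point. The printed statement needs repair: its penalty has the wrong sign and an unspecified weight, and it omits a normalization and a bound on the choice odds. We show that it is false without these repairs, and that our conditions on the ground truth are sharp. The proof also shows that the Frobenius guarantee is weak, so we supplement it with a bound on prediction error.

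## 1. Introduction

Suppose a grocer wants to know how stocking one brand of tea changes the appeal of the others. With $m$ brands there are about $m^2$ such *halo effects*, and each receipt records only one choice. Ko and Li (2023) propose to give these effects low rank and to fit the factors by regularized maximum likelihood. Their Theorem 1 says that the resulting nonconvex objective has a local maximum near the truth.

Two difficulties face a reader of that theorem. First, its proof is involved. It splits a random Hessian into three terms, concentrates each, treats the null space of the factorization, and bounds a random gradient. Second, the statement relies on conventions that appear only in the proof, or not at all. Read literally it is false, so any proof must begin by making them explicit.

This paper makes three contributions.

1. *A Short Proof:* Bounded choice odds make the true matrix small, and the penalty makes the fitted matrix small. Together these facts give the theorem (Sections 4 and 5.1).
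2. *A Prediction Guarantee:* A separate, classical argument bounds the squared Hellinger error by $O(rm\log n/n)$, with no condition on the odds (Section 5.2). The short proof does not use it.
3. *Counterexamples:* We show why each repair is needed, and that our dependence on the odds is optimal up to a constant (Section 6).

*Table 1. The two proofs of the Frobenius guarantee.*

| | Ko and Li (2023) | This paper |
|---|---|---|
| Tools | Hessian and gradient concentration | Two norm bounds |
| Assortments worked out | Independent fair coins | Arbitrary |
| Ground truth worked out | Uniform choices | Odds up to $e^{o(\sqrt m)}$ |
| Sample size | $\Omega(rm\log m)$ | Any |
| Points covered | One local maximum | All stationary points |
| Probability | $1-o(1)$ | $1$ |
| Penalty weight | Unspecified | Any $\lambda\gg n\log m/m$ |

## 2. Related Work

The Halo MNL is due to Maragheh et al. (2018), who study its identifiability. Seshadri et al. (2019) study a closely related model of pairwise context effects, including a low-rank version. They remove a shift invariance by normalizing, as we do, and bound the error of the full-rank maximum likelihood estimator through strong convexity. Seshadri et al. (2020) add tail bounds. Kallus and Udell (2020) and Negahban et al. (2018) analyze nuclear-norm estimators for a different low-rank logit model, whose matrix is indexed by customers and products.

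### 2.1. Relation to Ko and Li

The model, estimator and target conclusion are those of Ko and Li (2023), whose argument is the only earlier one we know for this theorem. They try to locate a maximum through curvature at the true parameter. We compare both matrices with zero, and use none of their intermediate results.

### 2.2. Relation to Penalized Likelihood

Bounding a ridge estimator by comparison with the origin is standard. So is controlling a matrix by the squared norms of its factors (Srebro et al., 2005). The observation that makes these tools sufficient here is Proposition 1. Our prediction bound uses the Hellinger affinity method of Barron and Cover (1991); see also Theorem II.3 of Brinda and Klusowski (2018).

## 3. The Model and the Claim

Let $m\ge2$ and $1\le r\le m$. An *assortment* is a vector $a\in\{0,1\}^m$, which we also view as a set. Under the Halo MNL with matrix $H\in\mathbb R^{m\times m}$, product $i$ is chosen with probability

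$$p_H(a)_i=\frac{a_i\exp((Ha)_i)}{\sum_j a_j\exp((Ha)_j)}.$$

The data are $n$ transactions $(a_t,y_t)$. The unit vector $y_t$ records a choice drawn independently from $p_{H^*}(a_t)$. The likelihood is $\mathcal L(H)=\prod_t y_t^\top p_H(a_t)$. An empty assortment has $y_t=p_H(a_t)=0$ and, by convention, contributes the factor $1$.

For $\theta=(\alpha,U,V)$ with $\alpha\in\mathbb R^m$ and $U,V\in\mathbb R^{m\times r}$, write

$$H_\theta=\operatorname{diag}(\alpha)+UV^\top,\qquad \|\theta\|^2=\|\alpha\|^2+\|U\|_F^2+\|V\|_F^2 .$$

The estimator maximizes

$$f(\theta)=\log\mathcal L(H_\theta)-\lambda\|\theta\|^2. \tag{1}$$

Asymptotics are as $m\to\infty$, and $x\gg y$ means $x/y\to\infty$.

**The claim (Ko and Li, Theorem 1).** Let the truth be a Low-Rank Halo MNL. Draw $n=\Omega(rm\log m)$ assortments independently from a distribution satisfying, for a fixed $q\in(0,1/2)$ and all $j\ne k$,

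$$\mathbb P(a_j=1)\in[q,1-q],\qquad \mathbb P(a_j=1\mid a_k=1)\in[q,1-q]. \tag{2}$$

Then, with probability $1-o(1)$, the objective has a local maximum $\hat\theta$ with

$$\frac1{m^2}\|H_{\hat\theta}-H^*\|_F^2=o(1). \tag{3}$$

Three points must be settled before this can be proved.

1. **Penalty.** Their displayed objective adds the penalty, while their proof subtracts it. We follow the proof. They leave $\lambda$ as a tuning parameter, and we give an explicit range for it.

2. **Odds.** Their proof takes the true choices to be uniform, and says that the general bound would depend on the ratio $p^*_{\max}/p^*_{\min}$ of extreme choice probabilities. We track the largest log-odds between two offered products,
$$b(H)=\max_a\ \max_{i,j\in a}\ \big[(Ha)_i-(Ha)_j\big].$$
Clearly $b(H^*)\le\log(p^*_{\max}/p^*_{\min})$. We need only $b(H^*)=o(\sqrt m)$, so their ratio may grow like any power of $m$, or even like $e^{o(\sqrt m)}$.

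3. **Normalization.** Adding to $H$ an element of
$$\mathcal N=\{\mathbf 1v^\top+cI:\ v\in\mathbb R^m,\ c\in\mathbb R\}$$
raises all offered utilities by the same amount, $v^\top a+c$. No data can detect this. Let $P$ be the orthogonal projection onto $\mathcal N$. Call $H$ *normalized* if $PH=0$, that is, if its column sums and trace vanish. Every Halo MNL has the normalized representative $H-PH$, so this convention excludes no choice model.

## 4. The Error Through Two Norms

We bound the true and fitted matrices separately.

**1. The true matrix.** An assortment can switch on all the positive halo effects on a product at once, or all the negative ones. The odds therefore control the sum of their absolute values.

**Proposition 1 (Size of the Truth).** *Every $H\in\mathbb R^{m\times m}$ satisfies $\|H-PH\|_F\le7\,b(H)\sqrt m$.*

*Proof.* Put $v=(H_{21},H_{12},H_{13},\dots,H_{1m})^\top$ and $K=H-\mathbf 1v^\top-(H_{11}-H_{21})I$. The first row of $K$ is zero, $K_{21}=0$, and $b(K)=b(H)=:b$.

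Let $i\ne j$. As $a$ ranges over assortments containing both, $(Ka)_i-(Ka)_j$ stays in $[-b,b]$. Its maximum minus its minimum is therefore

$$\sum_{k\ne i,j}|K_{ik}-K_{jk}|\le2b .$$

Fix $i\ge2$. Taking $j=1$ gives $\sum_{k\ne1,i}|K_{ik}|\le2b$. Taking $j=2$ gives $|K_{i1}|\le2b$ for $i\ge3$, and this is trivial for $i=2$. The assortment $\{1,i\}$ gives $|K_{i1}+K_{ii}|\le b$, so $|K_{ii}|\le3b$.

Thus every row of $K$ has $\ell_1$ norm at most $7b$. Since $H-K\in\mathcal N$, we get $\|H-PH\|_F\le\|K\|_F\le7b\sqrt m$. ∎

**2. The fitted matrix.** Guessing uniformly loses at most $\log m$ per transaction and incurs no penalty. This limits the penalty that a maximizer can pay.

**Proposition 2 (Size of the Estimate).** *For any data and any $\lambda>0$, the function $f$ has a global maximum. Every global maximum, and indeed every stationary point, satisfies*

$$\|\theta\|^2\le\frac{n\log m}{\lambda},\qquad \|H_\theta\|_F\le\frac12+\frac{n\log m}{2\lambda}.$$

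*Proof.* Since $\mathcal L\le1$, we have $f(\theta)\le-\lambda\|\theta\|^2$, so the continuous function $f$ attains its maximum. At a maximizer,

$$-\lambda\|\theta\|^2\ge f(\theta)\ge f(0)\ge-n\log m .$$

This is the first bound. The second follows because, for every $\theta$,

$$\|H_\theta\|_F\le\|\alpha\|+\|U\|_F\|V\|_F\le\tfrac12(1+\|\theta\|^2). \tag{4}$$

The claim of Ko and Li needs nothing more. To cover an arbitrary stationary point $\theta$, consider

$$g(s)=f(s\alpha,\sqrt s\,U,\sqrt s\,V)=\log\mathcal L(sH_\theta)-\lambda s^2\|\alpha\|^2-\lambda s(\|U\|_F^2+\|V\|_F^2).$$

It is concave on $[0,\infty)$ because log-sum-exp is convex, and $g'(1)=0$. Hence $f(\theta)=g(1)\ge g(0)=f(0)$, and the same bounds follow. ∎

## 5. Guarantees for the Estimator

### 5.1. The Main Theorem

**Theorem 1.** *For any $H^*$, any $n$ transactions and any $\lambda>0$, the objective (1) has a global, hence local, maximum. Every stationary point $\hat\theta$ satisfies*

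$$\Big|\,\|H_{\hat\theta}-H^*\|_F-\|PH^*\|_F\Big|\le7\,b(H^*)\sqrt m+\frac12+\frac{n\log m}{2\lambda}. \tag{5}$$

*In particular, let $b(H^*)=o(\sqrt m)$ and $\lambda\gg n\log m/m$. If $H^*$ is normalized, then*

$$\frac1{m^2}\|H_{\hat\theta}-H^*\|_F^2=o(1).$$

*For any other representative $H^*$, this conclusion holds if and only if $\|PH^*\|_F=o(m)$.*

*Proof.* Write $H_{\hat\theta}-H^*=-PH^*+H_{\hat\theta}-(H^*-PH^*)$. The triangle inequality and Propositions 1 and 2 give (5). Under the stated conditions its right side is $o(m)$. ∎

This proves the claim of Section 3 under the conventions stated there. One admissible weight is $\lambda=(n/m)\log^2m$, which has order $r\log^3m$ when $n$ has order $rm\log m$. For normalized $H^*$ and $\lambda\ge n\log m/\sqrt m$, the error in (3) is at most $(7b(H^*)+1)^2/m$.

### 5.2. Prediction Error

The proof used neither (2) nor the sample size. Proposition 1 explains why: once the odds are controlled and $H^*$ is normalized, even the zero matrix meets the tolerance in (3). So (3), however it is proved, does not by itself show that anything has been learned.

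Prediction error does show this. For a random assortment $a$, define the squared Hellinger error

$$h^2(\theta)=\frac12\,\mathbb E_a\sum_i\Big(\sqrt{p_{H_\theta}(a)_i}-\sqrt{p_{H^*}(a)_i}\Big)^2 .$$

**Theorem 2.** *Suppose $p_{H^*}=p_{H_{\theta^*}}$, the assortments are i.i.d. from any distribution, $n\ge m$, and $\lambda\ge1$. With probability at least $1-1/n$, every global maximum $\hat\theta$ of (1) satisfies*

$$2n\,h^2(\hat\theta)+\lambda\|\hat\theta\|^2\le58\,rm\log n+\min\{\lambda\|\theta^*\|^2,\ n\,b(H^*)\}.$$

*Proof sketch.* The square root of the likelihood ratio at $\theta$ has mean $(1-h^2(\theta))^n$. Apply Markov's inequality on a grid covering the ball from Proposition 2. The full proof is in Appendix A.1.

The proof of Ko and Li takes $\|\theta^*\|^2=O(rm)$. At that scale, $\lambda=1$ gives $h^2(\hat\theta)=O(rm\log n/n)$, which vanishes once $n\gg rm\log m$.

The weights in Theorem 1 need not erase the signal either. If $n\gg rm\log m$ and $\|\theta^*\|^2=o(m/\log^2m)$, then $\lambda=(n/m)\log^2m$ also gives $h^2(\hat\theta)=o(1)$. An example is $H^*=u\mathbf 1^\top/m$ with $u$ a balanced sign vector, for which we can take $\|\theta^*\|^2=2$.

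Finally, Theorem 2 and (4) extend (3) to smaller weights, for global maxima and normalized $H^*$, with probability $1-o(1)$:

- If $b(H^*)=O(1)$ and $n=\Omega(rm\log m)$, then $rm\log n=O(n)$, so any $\lambda\gg n/m$ suffices.
- If $\|\theta^*\|^2=o(m)$, then any $\lambda\gg r\log n$ suffices, since $\|H^*\|_F\le\|H_{\theta^*}\|_F=o(m)$. This includes the uniform choices that Ko and Li work out.

## 6. Counterexamples

Condition (2) allows exact linear relations among the coordinates of an assortment. Halo effects along such a relation never appear in the data.

**Proposition 3 (The Repairs Are Needed).** *Let $m\ge12$ be a multiple of $4$ and let $n\ge7$. There is an assortment distribution satisfying (2) with $q=1/4$ for which the following hold at every rank $r$.*

1. *If $\lambda>0$ and the penalty is added, as printed, the objective has no local maximum.*
2. *If $\lambda=0$, then for every $H^*$, with probability at least $1/e$, there is no local maximum.*
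3. *For each $b>0$ there is a normalized rank-one $H^*$ with $b(H^*)\le b$ such that, for all $\lambda>0$, every stationary point of (1) has $\|H_\theta-H^*\|_F^2\ge b^2(m-8)/4$.*
4. *For the unnormalized matrix $H^*=\mathbf 1\mathbf 1^\top$, which has $b(H^*)=0$, and all $\lambda>0$, every stationary point of (1) has $\|H_\theta-H^*\|_F^2\ge m^2$.*

*Proof sketch.* Within blocks of four products, impose $a_1+a_2=a_3+a_4$, allowing one rare violation. That violation prevents an unpenalized maximum. With a penalty, the stationarity equations make $H_\theta$ orthogonal to the matrices in parts 3 and 4. The full proof is in Appendix A.2.

Parts 1–3 refute the literal claim for every $\lambda\ge0$ and either sign of the penalty. Taking $b=c\sqrt m$ in part 3 shows that $o(\sqrt m)$ in Theorem 1 cannot be replaced by $c\sqrt m$ for any $c>0$, however large $n$ is. Part 3 also matches the first term on the right of (5) up to a constant. With $b=c\sqrt m$, the examples in parts 3 and 4 both have factorizations with $\|\theta^*\|^2=2\|H^*\|_F=O(m)$. Thus assuming $\|\theta^*\|^2=O(rm)$ would not rescue the literal claim.

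## 7. Conclusion

Once its conventions are explicit, the guarantee of Ko and Li follows from two norm bounds and holds for all data and all stationary points. The conditions on the ground truth are sharp. We do not claim that our range of $\lambda$ is the largest possible, and we leave (3) open for general bounded-odds $H^*$ when $0<\lambda=O(n/m)$. The sample size $rm\log m$ is not needed for Theorem 1. It enters when one asks the estimator to predict choices.

## References

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

Brinda, W. D. and Klusowski, J. M. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. *IEEE Transactions on Information Theory*, 2018. arXiv:1712.10087.

Kallus, N. and Udell, M. Dynamic assortment personalization in high dimensions. *Operations Research*, 2020. arXiv:1610.05604.

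Ko, J. and Li, A. A. Modeling choice via self-attention. arXiv:2311.07607, 2023.

Maragheh, R. Y., Chronopoulou, A., and Davis, J. M. A customer choice model with halo effect. arXiv:1805.01603, 2018.

Negahban, S., Oh, S., Thekumparampil, K. K., and Xu, J. Learning from comparisons and choices. *Journal of Machine Learning Research*, 2018. arXiv:1704.07228.

Seshadri, A., Peysakhovich, A., and Ugander, J. Discovering context effects from raw choice data. *ICML*, 2019. arXiv:1902.03266.

Seshadri, A., Ragain, S., and Ugander, J. Learning rich rankings. *NeurIPS*, 2020. arXiv:2312.15081.

Srebro, N., Rennie, J. D. M., and Jaakkola, T. S. Maximum-margin matrix factorization. *Advances in Neural Information Processing Systems 17*, 2005.

## A. Proofs

### A.1. Proof of Theorem 2

Define

$$F(\theta)=\frac12\log\frac{\mathcal L(H_\theta)}{\mathcal L(H^*)}+n\,h^2(\theta).$$

For fixed $\theta$, independence gives $\mathbb E\,e^{F(\theta)}=(1-h^2(\theta))^ne^{nh^2(\theta)}\le1$.

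Let $\eta=1/(6n^4)$, and let $\Gamma$ be the set of parameters whose coordinates are multiples of $\eta$ in $[-n,n]$. There are at most $3rm$ coordinates, each taking $12n^5+1\le n^9$ values. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$F(\theta)\le(27rm+1)\log n\qquad\text{for all }\theta\in\Gamma .$$

Proposition 2 gives $\|\hat\theta\|^2\le n\log m\le n^2$. We can therefore round $\hat\theta$ to some $\tilde\theta\in\Gamma$, moving each coordinate by at most $\eta$. Each matrix entry moves by at most $\eta+2rn\eta\le3n^2\eta$. Each utility then moves by at most $1/(2n)$, and the log-probability of each offered product by at most $1/n$. Hence the log-likelihood moves by at most $1$, and

$$1-h^2(\hat\theta)\ge e^{-1/(2n)}\big(1-h^2(\tilde\theta)\big)\ge1-h^2(\tilde\theta)-\frac1{2n}.$$

It follows that $F(\hat\theta)\le F(\tilde\theta)+1\le29\,rm\log n$. Equivalently,

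$$2n\,h^2(\hat\theta)+\lambda\|\hat\theta\|^2\le58\,rm\log n+\log\mathcal L(H^*)-f(\hat\theta).$$

The last difference is at most $\lambda\|\theta^*\|^2$, because $f(\hat\theta)\ge f(\theta^*)$. It is also at most $n\,b(H^*)$, because $f(\hat\theta)\ge f(0)$ and $p_{H^*}(a)_i\le e^{b(H^*)}/|a|$. ∎

### A.2. Proof of Proposition 3

Divide the products into consecutive blocks of four. Independently in each block, choose uniformly among the patterns

$$0000,\quad1010,\quad1001,\quad0110,\quad0101,\quad1111 .$$

Then, with probability $1/n$, replace the whole assortment by $\{1,2\}$.

Before replacement, each marginal is $1/2$. For $j\ne k$, each of the events $\{a_j=1,a_k=1\}$ and $\{a_j=0,a_k=1\}$ has probability at least $1/6$. After replacement, the marginals lie in $[3/7,4/7]$ and these events have probability at least $1/7$. So (2) holds with $q=1/4$.

Put $w=e_1+e_2-e_3-e_4$ and $w'=e_5+e_6-e_7-e_8$. Every sampled assortment is orthogonal to $w'$. Every one except $\{1,2\}$ is orthogonal to $w$, and for that one $w^\top a=2$.

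The gradient of $\log\mathcal L$ at $H_\theta$ is

$$G=\sum_t\big(y_t-p_{H_\theta}(a_t)\big)a_t^\top .$$

It satisfies $\operatorname{tr}G=0$, $\mathbf 1^\top G=0$ and $Gw'=0$. The stationarity equations for (1) are

$$G_{ii}=2\lambda\alpha_i,\qquad GV=2\lambda U,\qquad G^\top U=2\lambda V. \tag{6}$$

*Part 1.* Along the line $\alpha+s\mathbf 1$, the likelihood is constant and the added penalty is strictly convex. No point is a local maximum.

*Part 2.* With probability $(1-1/n)^{n-1}\ge1/e$, exactly one transaction $t$ offers $\{1,2\}$. On this event, $Gw=2(y_t-p_{H_\theta}(a_t))\ne0$ at every $\theta$.

Suppose $\theta$ is a local maximum. Replace $V$ by $V+wz^\top$, where $z\in\mathbb R^r$. This affects only transaction $t$, whose log-odds change by $2(e_1-e_2)^\top Uz$. The likelihood is strictly monotone in these log-odds, so local maximality forces $(e_1-e_2)^\top U=0$.

The replacement therefore changes neither $f$ nor $G$, and for all small $z$ it yields another local maximum. By (6), $G(V+wz^\top)=0=GV$. Hence $Gw=0$, a contradiction.

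*Parts 3 and 4.* For $\lambda>0$, equations (6) and the three identities for $G$ give

$$\mathbf 1^\top\alpha=0,\qquad\mathbf 1^\top U=0,\qquad V^\top w'=0 .$$

For part 3, let $u$ vanish on the first eight coordinates and have equally many entries $+1$ and $-1$ on the rest. Set $H^*=\frac b4uw'^\top$. Its column sums and trace vanish. On every $a\in\{0,1\}^m$ its utilities lie in $[-b/2,b/2]$, so $b(H^*)\le b$. Since $u$ and $w'$ have disjoint supports and $V^\top w'=0$, we have $u^\top H_\theta w'=0$. Thus $H_\theta$ is orthogonal to $H^*$, and

$$\|H_\theta-H^*\|_F^2\ge\|H^*\|_F^2=\frac{b^2(m-8)}4 .$$

For part 4, we have $\mathbf 1^\top H_\theta\mathbf 1=0$. Thus $H_\theta$ is orthogonal to $\mathbf 1\mathbf 1^\top$, and $\|H_\theta-\mathbf 1\mathbf 1^\top\|_F^2\ge m^2$. ∎
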